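\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\f}{\hat f_n}
\newcommand{\R}{\mathbb R}
\newcommand{\cG}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Root-$n$ rate and limit law of the overfitted pseudo-likelihood
estimator for univariate Gaussian mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The pseudo-likelihood of a Gaussian mixture is the likelihood with the weights
chosen by $L_2$ projection of a kernel density estimator. Its maximizer over
unrestricted means and variances is known to be consistent when the number of
components is correct. We find its limit law when the true mixture has $k_0$
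components and $k_0+m$ are fitted. For an undersmoothed kernel estimator,
exactly $k_0$ fitted components converge to the true ones, at rate $n^{-1/2}$.
The other $m$ shrink to spikes of weight $O_P(1/n)$ on small groups of
observations in the tails. The spikes nevertheless bias the $k_0$ main
components at order $n^{-1/2}$, because all components share the Lagrange
multiplier of the projection. The joint limit is the solution of a
one-dimensional maximization problem driven by a Gaussian vector and an
independent, explicit Poisson process. Each surplus component adds
$\frac12(\ln n-\ln\ln n)+O_P(1)$ to the log-pseudo-likelihood. This gives a
necessary and sufficient condition for a penalty to select the order
consistently.
\end{abstract}

\section{Introduction}
\subsection{Pseudo-likelihood with too many components}
Let $Y_1,\ldots,Y_n$ be an i.i.d.\ sample from a univariate Gaussian mixture
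density $f$, and let $\f$ be a nonparametric estimator of $f$. Write
$g(\theta_i,\cdot)$ for the Gaussian density with mean and standard deviation
$\theta_i=(\mu_i,\sigma_i)$. Kangro, Kuljus and Lember \cite{KKL} attach to
$\theta=(\theta_1,\ldots,\theta_k)$ the weights and the density
\begin{equation}\label{weights}
v^n(\theta)\in\arg\min_{w\in S_k}\Big\|\f-\sum_{i=1}^kw_ig(\theta_i,\cdot)\Big\|,
\qquad p_\theta:=\sum_{i=1}^kv^n_i(\theta)g(\theta_i,\cdot),
\end{equation}
where $S_k$ is the probability simplex and $\|\cdot\|$ is the $L_2$ norm. They
then maximize the {\it pseudo-likelihood} $L_n(\theta):=\prod_tp_\theta(Y_t)$.
This function is bounded although the variances are neither restricted nor
penalized. Lember, Kangro and Kuljus \cite{LKK} proved that the maximizer is
strongly consistent when $k$ equals the true order $k_0$.

In applications $k_0$ is unknown, and one fits models with $k=k_0+m$
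components, $m\ge1$. This is also the harder test for a remedy against the
unbounded likelihood. If $k=k_0$, every component is needed to fit the data.
If $k>k_0$, then $m$ components are free to degenerate. Theorem \ref{thm}
describes what they do and how it affects the others. It has three parts.

First, the surplus components do not split the true ones, so the parameters
are estimated at rate $n^{-1/2}$ for every $m$. Second, each surplus component
settles on a group of $j$ nearly coincident observations at distance about
$\sigma_*\sqrt{(1+1/j)\ln n}$ from the origin, where $\sigma_*$ is the largest
true standard deviation. All sizes $j=1,2,\ldots$ occur in the limit. Third,
the spikes can have positive height only if the main components are slightly
deformed, and the maximizer accepts a deformation of order $n^{-1/2}$ in
exchange. The overfitted estimator is therefore not asymptotically equivalent
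to the one that knows $k_0$.

Section \ref{sec:main} contains the assumptions, the theorem and an outline of
the argument. The proof occupies Sections \ref{sec:close}--\ref{sec:final}.

\subsection{Motivation and earlier work}
Overfitted mixtures are known for slow parameter rates. On compact parameter
sets the rate is $n^{-1/4}$ under strong identifiability \cite{Chen,LPRH}.
Gaussian mixtures with unknown variances are not strongly identifiable. For
them, Ho and Nguyen \cite{HN} obtained Wasserstein rates $n^{-1/8}$ with one
surplus component and $n^{-1/12}$ with two, up to logarithms. A recent bound
for an overfitted moment estimator is $n^{-1/(4m+4)}$ \cite{NLRH}. Le, Pham,
Rinaldo and Ho \cite{LPRH} found the weak limit of the overfitted maximum
likelihood estimator for compact, strongly identifiable families; their Remark
2.5 leaves out Gaussian mixtures with unknown variances. Kasahara and Shimotsu
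\cite{KS} analysed the likelihood ratio for one surplus component in that
family, with degenerate variances ruled out. On the unrestricted space, Chen
and Tan \cite{CT} proved that a penalized estimator stays consistent under
overfitting.

Fast pointwise rates or the true order can be recovered by an added device:
order selection \cite{HK}, merging of fitted components \cite{GHN,Do}, a
penalty on the weights \cite{HPZ}, or a prior that empties surplus components
\cite{RM}. The pseudo-likelihood contains no such device. The mechanism closest
to the one found here is Hartigan's \cite{Har}: in a two-component location
mixture with unbounded means, a surplus component escapes to the tail and
gains an amount of order $\ln\ln n$, with a Gumbel limit \cite{LS}. That small
tight groups of observations attract components has been known since Day
\cite{Day}. We identify the point process of these groups and their effect on
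the rest of the fit. We know of no earlier rate or limit law for the
overfitted pseudo-likelihood estimator.

The consistency theorems for BIC and its variants in \cite{Ker,NN} assume a
compact parameter set. Corollary \ref{cor} gives the exact condition for the
pseudo-likelihood, with no restriction on means or variances.

\subsection{Scope of the result}
The true density and $k$ are fixed, and the statements concern global
near-maximizers. The rate $n^{-1/2}$ is pointwise in $f$; no estimator has this
rate uniformly \cite{HK}. Some errors in the proof decay only as powers of
$\ln n$, so we make no claim about accuracy at moderate sample sizes. The
kernel estimator must be undersmoothed, for a reason given at the end of
Section \ref{sec:thm}.

\section{Limit law of the overfitted estimator}\label{sec:main}
\subsection{Setting}
Let $f=\sum_{i\le k_0}w_i^*g_i^*$, where $g_i^*=g(\theta_i^*,\cdot)$, the
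$\theta_i^*$ are distinct and all $w_i^*>0$. Put
$$\sigma_*:=\max_i\sigma_i^*,\qquad \ell:=\ln n,\qquad
b_n:=\tfrac12(\ln n-\ln\ln n).$$
We write {\it whp} for ``with probability tending to one'', using outer
probability where necessary. Constants $C,c>0$ do not depend on $n$ and may
change between occurrences, and $n$ is always large. We assume that
$\f\in L_2$ satisfies two conditions.
\begin{itemize}
\item[(A1)] For some $\delta\in(0,1/4)$, whp
$|\f-f|\le n^{-1/4-\delta}\sqrt f+n^{-1/2-\delta}$ on $\R$.
\item[(A2)] $\ip{\f}{g(\vartheta,\cdot)}=n^{-1}\sum_tg(\vartheta,Y_t)+o_P(n^{-1/2})$,
uniformly for $\vartheta$ in compact subsets of $\R\times(0,\infty)$.
\end{itemize}
Both hold for the Gaussian kernel estimator with bandwidth
$h\asymp n^{-\alpha}$, $1/4<\alpha<1/2$. Indeed, Bernstein's inequality on a
grid of polynomial size gives whp
$$|\f-f|\le C\big(\sqrt{\ell(f+h^2)/(nh)}+\ell/(nh)+h^2\big),$$
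and the remainder in (A2) is $O(h^2)$.

Fix $k=k_0+m$ with $m\ge0$. The estimator $\hat\theta^n$ is any point of
$(\R\times(0,\infty))^k$ with
$\ln L_n(\hat\theta^n)\ge\sup_\theta\ln L_n(\theta)-o_P(1)$. Its components are
$(\hat\mu_i,\hat\sigma_i)$ and its weights are $\hat v=v^n(\hat\theta^n)$.

\paragraph{The Gaussian part of the limit.}
Let $\psi\in\R^{3k_0-1}$ list the means, standard deviations and first $k_0-1$
weights of a $k_0$-component mixture density $q_\psi$, so that $f=q_{\psi^*}$.
Let $\dot q$ be the gradient of $q_\psi$ at $\psi^*$. Its coordinates are
linearly independent functions, so the Fisher information
$I:=\int\dot q\dot q^\top/f$ is nonsingular. Let $B$ be the matrix with rows
$\int g_i^*\dot q^\top$, $i\le k_0$, and put
$$Z_n:=\frac1{\sqrt n}\sum_t\frac{\dot q(Y_t)}{f(Y_t)},\qquad
W_n:=\frac1{\sqrt n}\sum_t\big(g_i^*(Y_t)-\ip f{g_i^*}\big)_{i\le k_0}.$$
Let $(Z,W)$ be the centred Gaussian limit of $(Z_n,W_n)$. For $\lambda\in\R$
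define
\begin{equation}\label{Q}
Q(\lambda):=\max\big\{u^\top Z-\tfrac12u^\top Iu:\ Bu=W+\lambda\one/\sqrt2\big\},
\end{equation}
where $\one=(1,\ldots,1)^\top$, and let $u(\lambda)$ be the maximizer. By Lemma
\ref{lem:limit}(a) below, $u(\lambda)$ is affine in $\lambda$ and $Q$ is a
strictly concave quadratic.

\paragraph{The Poisson part of the limit.}
Let $\Pi$ be a Poisson process of points
$(j,x,\rho)\in\{1,2,\ldots\}\times\R\times[0,\infty)$, independent of $(Z,W)$,
with intensity $\nu$ given by
\begin{equation}\label{nu}
\nu\big(\{j\}\times(x,\infty)\times[0,\rho]\big)=\kappa_je^{-x}\rho^{3(j-1)/2},
\qquad \kappa_j:=\frac{2^{(3-j)/2}\sigma_*}{j!\,\sqrt{j+1}\;\Gamma(\frac{j+1}2)}.
\end{equation}
In particular $\rho=0$ when $j=1$. To a point $\xi=(j,x,\rho)$ we attach the
function
$$\gamma_\xi(\lambda):=x+j\ln\lambda-\tfrac32\rho\lambda^{2/3},\qquad\lambda>0.$$
The limit problem is
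\begin{equation}\label{problem}
\Psi_m:=\max\Big\{Q(\lambda)+\sum_{i=1}^m\gamma_{\xi_i}(\lambda):\ \lambda>0,\
\xi_1,\ldots,\xi_m\in\Pi\text{ distinct}\Big\}.
\end{equation}
For $m=0$, which is included for comparison, $\lambda$ ranges over $\R$.

\begin{lemma}\label{lem:limit}
{\rm(a)} $B$ has rank $k_0$.

{\rm(b)} For all $j\ge1$, $\bar\lambda>0$ and $z\in\R$,
\begin{equation}\label{first}
\nu\Big\{\xi=(j,\cdot,\cdot):\ \sup_{\lambda\le\bar\lambda}\gamma_\xi(\lambda)\ge z\Big\}
\le C\bar\lambda\,j^{-3/2}e^{-z}.
\end{equation}

{\rm(c)} Almost surely, the maximum in \eqref{problem} is attained at a unique
$\lambda$ and a unique set of $m$ points.
\end{lemma}
\begin{proof}
(a) If $d^\top B=0$, then $e=\sum_id_ig_i^*$ is orthogonal to the coordinates
of $\dot q$. The function $(ye(y))'$ is a linear combination of derivatives of
the $g_i^*$ in $\mu_i$ and $\sigma_i$. Hence $0=\ip{(ye)'}e=\|e\|^2/2$, and
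$d=0$.

(b) The case $j=1$ is immediate. For $j\ge2$ put $N=3(j-1)/2$. Integrating out
$x$ and rescaling $\rho$ shows that the left side equals
$$\kappa_j\bar\lambda e^{-z}\int_0^\infty
\sup_{\lambda\le1}\lambda^je^{-3\rho\lambda^{2/3}/2}\,d(\rho^N).$$
The supremum is $e^{-3\rho/2}$ for $\rho\le j$ and $(j/(e\rho))^{3j/2}$ for
$\rho>j$. So the integral is at most
$\Gamma(N+1)(2/3)^N+j^{-1/2}(j/e)^{3j/2}\le Cj^{-1/2}(j/e)^{3j/2}$. By Stirling's
formula, $\kappa_j\le Cj^{-1}(e/j)^{3j/2}$.

(c) Let $m\ge1$. By (b), for every $\bar\lambda$ and $z$ only finitely many
points of $\Pi$ satisfy $\sup_{\lambda\le\bar\lambda}\gamma_\xi\ge z$. Also,
$\sup_{\xi\in\Pi}\sup_{\lambda\le2^i}\gamma_\xi$ tends to $-\infty$ as
$i\to-\infty$, and by the Borel--Cantelli lemma it is at most $2i$ for large
$i$. The problem thus reduces to a compact range of $\lambda$ and finitely many
points, and the maximum is attained.

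Fix $Q$ and $m$ points. If $\sum\rho_i=0$, the criterion is strictly concave in
$\lambda$. Otherwise, its maximum over $\lambda$ is a convex function of
$\sum\rho_i$, and the maximizer is unique wherever this function is
differentiable, that is, off a countable set. Now $\nu$ has a density in $\rho$
for $j\ge2$ and a density in $x$ for all $j$. Hence almost surely every set of
$m$ points has a unique maximizer, and different sets have different maxima.
\end{proof}

\subsection{Limit theorem}\label{sec:thm}
Let $\lambda_m^*$ and $(j_i,x_i,\rho_i)_{i\le m}$ be the maximizer in
\eqref{problem}, and put $V_i^*:=\rho_i(\lambda_m^*)^{2/3}$.

\begin{theorem}\label{thm}
Assume {\rm(A1)} and {\rm(A2)}, and let $k=k_0+m$. The fitted components can be
numbered so that the following convergences in distribution hold jointly.
\begin{itemize}
\item[\rm(a)] The vector $\hat\psi$ of parameters and weights of the first
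$k_0$ components satisfies
$$\sqrt n(\hat\psi-\psi^*)\Rightarrow u(\lambda_m^*).$$
\item[\rm(b)] The other components satisfy, as unordered $m$-tuples,
$$\Big(n\hat v_{k_0+i},\ \sqrt n\,\hat\sigma_{k_0+i},\
\frac{|\hat\mu_{k_0+i}|}{\sqrt{\ln n}}\Big)_{i\le m}\Rightarrow
\Big(V_i^*,\ \frac{V_i^*}{\sqrt{2\pi}\,\lambda_m^*},\
\sigma_*\sqrt{1+1/j_i}\Big)_{i\le m}.$$
\item[\rm(c)] $\displaystyle\sup_\theta\ln L_n(\theta)-\sum_t\ln f(Y_t)
-\frac m2(\ln n-\ln\ln n)\Rightarrow\Psi_m$.
\end{itemize}
They also hold jointly for finitely many $m$, with the same $(Z,W,\Pi)$.
\end{theorem}

\begin{corollary}\label{cor}
Assume {\rm(A1)} and {\rm(A2)}.

{\rm(a)} For every $k\ge k_0$, the $1$-Wasserstein distance between the fitted
and the true mixing measure is $O_P(n^{-1/2})$. Whp exactly $k_0$ fitted weights
exceed $n^{-1/2}$.

{\rm(b)} Fix $\bar k>k_0$ and $0\le c_n=o(n)$. Let $\hat k$ maximize
$\sup_\theta\ln L_n(\theta)-kc_n$ over the orders $k\le\bar k$. Then
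$P(\hat k=k_0)\to1$ if and only if $c_n-b_n\to\infty$. If $c_n-b_n\to-\infty$,
then $P(\hat k=\bar k)\to1$.
\end{corollary}

Thus BIC is consistent, whether one counts two or three parameters per
component, while AIC whp selects the largest order offered.

The variable $\lambda_0^*$ is centred Gaussian, whereas $\lambda_m^*>0$ for
$m\ge1$. Since $Bu(\lambda)=W+\lambda\one/\sqrt2$, the limit in Theorem
\ref{thm}(a) is never centred when $m\ge1$. For example, if $f$ is standard
normal, then $B=(0,-1/(4\sqrt\pi))$ and
$$\sqrt n(\hat\sigma_1-1)\Rightarrow-4\sqrt\pi\,W-2\sqrt{2\pi}\,\lambda_m^*,$$
so overfitting biases the standard deviation downwards.

Bandwidths with $0<\alpha<1/4$ do not in general allow the rate $n^{-1/2}$. For
them, $\ip{\f-f}g=\frac12h^2\ip{f''}g+o_P(h^2)$, locally uniformly in the
parameter of the Gaussian density $g$. If $\|p_\theta-f\|_1=o_P(h^2)$, then every
$g_i^*$ is approached by a component of positive weight. The equalities in
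\eqref{kkt} below then force all the numbers $\ip{f''}{g_i^*}$ to coincide.

\subsection{About the proof}
We find how much log-likelihood a surplus component can gain in each possible
position.

\paragraph{Broad components.}
Section \ref{sec:close} places the fitted density within Hellinger distance
$C\sqrt{\ell/n}$ of $f$. The usual entropy bound then limits the total gain to
$C\ell$, which is too weak for a comparison with $mb_n$. Proposition
\ref{prop:split} shows that all broad components together gain at most
$C\ln\ell$. This covers every way of splitting a true component, so we never
need the higher-order expansions behind the slow rates.

\paragraph{Narrow components.}
The projection limits the height of a narrow component in the tail to about
$n^{-1/2}$. At this height, groups of any size $j$ offer the same gain to first
order. Proposition \ref{prop:cluster} shows that only isolated groups come
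within $O(1)$ of $b_n$, and Lemma \ref{lem:poisson} shows that these groups
converge to $\Pi$.

\paragraph{The link between them.}
In Section \ref{sec:final}, the multiplier of the constraint $\sum_iw_i=1$ in
\eqref{weights} turns out to be both the common scaled height of the spikes and
the parameter $\lambda$ in \eqref{Q}. Matching upper and lower bounds then give
\eqref{problem}.

\section{Proof that the fitted density is close to $f$}\label{sec:close}
Take $T=C\sqrt\ell$ so large that $P(|Y_1|>T)\le n^{-2}$ and $f\le n^{-2}$ off
$(-T,T)$. Whp the sample lies in $[-T,T]$. Put $J:=[-2T,2T]$ and
$\tau:=1/(n|J|)$. We shall often use that
\begin{equation}\label{tails}
\begin{gathered}
f\ge n^{-C}\quad\text{and}\quad|(\ln f)'|\le C\sqrt\ell\quad\text{on }J,\\
\ln f(y)\sim-y^2/(2\sigma_*^2)\quad\text{and}\quad(\ln f)'(y)\sim-y/\sigma_*^2
\quad\text{as }|y|\to\infty.
\end{gathered}
\end{equation}
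A quantity is {\it negligible} if it is smaller than every power of $1/n$. For
integrable $p,s\ge0$, not necessarily of mass one, define
$H^2(p,f):=\int(\sqrt p-\sqrt f)^2$ and
$$\Lambda(p):=\sum_t\ln\frac pf(Y_t)-n\Big(\int p-1\Big),\qquad
G(s):=\Lambda(f+s).$$
Then $\Lambda(p_\theta)=\ln L_n(\theta)-\sum_t\ln f(Y_t)$. We call $G(s)$ the
{\it gain} of $s$. For nonrandom $p$, and for all $s_1,s_2$,
\begin{equation}\label{basic}
Ee^{\Lambda(p)}\le1,\qquad G(s_1+s_2)\le G(s_1)+G(s_2).
\end{equation}

Let $\cG$ be the class of sums of at most $k+1$ terms $w_ig(\theta_i,\cdot)$ with
$w_i>0$, $\sum w_i\le2$ and $\sigma_i\ge n^{-2}$. Call a nonrandom family of
functions on $J$ {\it tame} if, for every $C$, it has an $n^{-C}$-net of size
$n^{O(1)}$ in the supremum norm. The class $\cG$ is tame. Indeed,
$g(\theta_i,y)\le\min(1/\sigma_i,1/|y-\mu_i|)$, so terms with $\sigma_i$ or
$|\mu_i|$ above a large power of $n$ can be dropped, and the others are
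$n^{O(1)}$-Lipschitz in their parameters. Every family to which we apply
\eqref{bern} below is tame for one of two reasons. Either it has polynomial
size, or it is an $n^{O(1)}$-Lipschitz image of a subset of $\cG$, of $\cG^2$ or
of a box in $\R^3$ of polynomial size.

\begin{lemma}\label{lem:net}
{\rm(a)} For a tame family, whp all its members $\varphi$ satisfy
\begin{equation}\label{bern}
\Big|\sum_t\varphi(Y_t)-n\int_J\varphi f\Big|\le
C\Big(\ell n\int_J\varphi^2f\Big)^{1/2}+C\ell\sup_J|\varphi|+\frac1n.
\end{equation}
{\rm(b)} Whp $\Lambda(p)\le C\ell-\frac n2H^2(p,f)$ for all $p\in\cG$.
\end{lemma}
\begin{proof}
Part (a) is Bernstein's inequality with a union bound over an $n^{-3}$-net. Part
(b) is the standard argument (cf.\ \cite{WS}). There are $n^{O(1)}$ functions
$\bar p$, vanishing off $J$, such that each $p\in\cG$ satisfies
$p\le\bar p\le p+2\tau$ on $J$ for one of them. Markov's inequality for
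$\prod_t\sqrt{\bar p/f}(Y_t)$ shows that whp all of them satisfy
$$\sum_t\ln(\bar p/f)(Y_t)\le C\ell+2n\Big(\int\sqrt{\bar pf}-1\Big).$$
On the right, replace $\bar p$ by the larger function $\tilde p=p+2\tau1_J$. It
remains to note that $2(\int\sqrt{\tilde pf}-1)=\int p-1+2/n-H^2(\tilde p,f)$
and $H^2(\tilde p,f)\ge H^2(p,f)/2-2/n$.
\end{proof}

Write $g_i=g(\theta_i,\cdot)$. Problem \eqref{weights} is convex. So $v\in S_k$
solves it if and only if there is a number $\lambda$, the {\it multiplier}, such
that $p=\sum v_ig_i$ satisfies
\begin{equation}\label{kkt}
\ip{p-\f}{g_i}\ge\lambda/\sqrt{2n}\quad\text{for all }i,\quad
\text{with equality if }v_i>0.
\end{equation}
The {\it height} of the $i$-th term is $a_i:=v_i/(\sqrt{2\pi}\sigma_i)$. Note that
$\ip{v_ig_i}{g_i}=a_i/\sqrt2$. To {\it widen} a term means to increase $\sigma_i$
while keeping $a_i$ and $\mu_i$. This increases the function, so it lowers
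$\Lambda$ by at most $n$ times the added mass.

The next proof starts from a form of the height bound of \cite{KKL}; see also
\cite[Lemma 3.1]{LKK}.

\begin{lemma}\label{lem:close}
For any fixed number of components, whp
$\Lambda(p_\theta)\le C\ell-\frac n4H^2(p_\theta,f)$ for all $\theta$. Moreover, all
heights are at most $C$ whenever $\Lambda(p_\theta)>-n$.
\end{lemma}
\begin{proof}
Let $g_o$ be the component with the largest standard deviation $\sigma_o$. If
$v_i>0$, then \eqref{kkt} and (A1) give
$$a_i/\sqrt2\le\ip{p_\theta}{g_i}\le\ip{p_\theta-\f}{g_o}+\|\f\|_\infty
\le1/\sigma_o+C.$$
By the Glivenko--Cantelli theorem there is $\varepsilon>0$ such that whp, for
every choice of the means, half of the sample is at distance at least
$\varepsilon$ from all of them. Hence
$n^{-1}\ln L_n(\theta)\le\ln(C+C/\sigma_o)-\varepsilon^2/(4\sigma_o^2)$. So whp
$\Lambda(p_\theta)\le-n$ whenever $\sigma_o\le c$, which suffices because
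$H^2\le2$. If $\sigma_o>c$, the heights are bounded. Widen every term with
$\sigma_i<n^{-2}$ to $\sigma_i=n^{-2}$. This adds mass $O(n^{-2})$ and gives a member
of $\cG$, to which Lemma \ref{lem:net}(b) applies.
\end{proof}

We also record some standard facts about the model of order $k_0$. If sums of
a bounded number of Gaussian terms converge to $f$ in $L_1$, then their mixing
measures converge weakly to the true one. Indeed, terms of nonvanishing weight
are tight, a limit with zero variance would be an atom, and Gaussian mixtures
are identifiable \cite{Tei}. In particular, such sums eventually have at least
$k_0$ terms. Since the coordinates of $\dot q$ are linearly independent, we
have $|\psi-\psi^*|\le C\|q_\psi-f\|_1$, after renumbering, whenever the right
side is small.

Finally, let $\psi=\psi^*+u/\sqrt n$, with components $g_1,\ldots,g_{k_0}$.
Uniformly in $|u|\le\ell^C$, Taylor expansion gives
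$\sup_J|\ln(q_\psi/f)|\le C\ell|u|/\sqrt n$ and
\begin{align}
\Lambda(q_\psi)&=u^\top Z_n-\tfrac12u^\top Iu+o_P(1),\label{lan}\\
\sqrt n\big(\ip{q_\psi-\f}{g_i}\big)_{i\le k_0}&=Bu-W_n+o_P(1).\label{lin}
\end{align}
For \eqref{lan}, the derivatives of $\ln q_\psi$ up to order three are bounded
near $\psi^*$ by a polynomial in $|y|$. For \eqref{lin}, we also use (A2) and
equicontinuity of the empirical process indexed by the smooth family
$g(\vartheta,\cdot)$. Multiplying $q_\psi$ by a factor $1+O(\ell^C/n)$ affects
neither formula.

\section{Separation of broad and narrow components}
\begin{proposition}\label{prop:split}
Whp, the terms of every $p\in\cG$ with $nH^2(p,f)\le\ell^2$ can be divided into
two groups, $p=q+s$, with the following properties. The terms of $q$ have
$\sigma_i\ge\ell^{-C}$, the terms of $s$ have $\sigma_i\le\ell^{-2}$, and
$$\sup_J|\sqrt q-\sqrt f|\le\ell^C/\sqrt n,\qquad \Lambda(p)\le G(s)+C\ln\ell.$$
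\end{proposition}
\begin{proof}
We show that for each $\beta\ge2$ there is $\beta'>\beta$ such that the claim
holds for those $p$ having no $\sigma_i$ in $(\ell^{-\beta'},\ell^{-\beta})$. This is
enough: iterating $\beta\mapsto\beta'$ produces $k+2$ disjoint intervals, and one
of them contains no $\sigma_i$. In this proof, exponents $c$ may depend on
$\beta$ but not on $\beta'$.

Let $\cG_\beta\subset\cG$ consist of the sums with all $\sigma_i\ge\ell^{-\beta}$.
Let $q\in\cG_\beta$ collect the terms of $p$ of this kind, and put $s=p-q$. Let
$S$ be the union of the intervals of half-length $\ell^{1-\beta'}$ around the means
of $s$. Off $S$, the function $s$ is negligible. Put $r:=\sqrt{1+nf}/n$.

{\bf A pointwise bound for $q$.} Members of $\cG_\beta$ are entire functions,
bounded by $\exp(\ell^c)$ on the complex disc of radius $4T$. On $J$ they are
therefore within $n^{-2}/2$ of their Taylor polynomials of degree $\ell^c$. Cut
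$J$ into intervals $\Delta$ of length of order $1/T$. On each of them $f$ varies
by a bounded factor. For a polynomial $R$, the Markov brothers' inequality
states that $\sup_\Delta|R'|\le2(\deg R)^2|\Delta|^{-1}\sup_\Delta|R|$. Hence, for
$q_1,q_2\in\cG_\beta$ and $M=\sup_\Delta|q_1-q_2|\ge8n^{-2}$,
\begin{equation}\label{markov}
|q_1-q_2|\ge M/4\quad\text{on a subinterval of $\Delta$ of length }\ell^{-c}.
\end{equation}
Apply this to $q$ and $f$. If $\beta'$ is large, half of the subinterval lies off
$S$, and there $|p-f|\ge M/8$. Since $nH^2(p,f)\le\ell^2$, we get
$\min(M,M^2/\sup_\Delta f)\le\ell^c/n$. Thus
\begin{equation}\label{env}
|q-f|\le\ell^cr\quad\text{and}\quad|\sqrt q-\sqrt f|\le\ell^c/\sqrt n
\quad\text{on }J.
\end{equation}

{\bf The gain of the broad part.} Let $\mathcal Q$ be the class of all
$q\in\cG_\beta$ satisfying \eqref{env}, and put $\bar q:=(q+\tau)1_J$. Then
$\bar q\ge\ell^{-c}nr^2$ on $J$. This follows from $q\ge f/2$ where $nf$ exceeds a
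large power of $\ell$, and from $\bar q\ge\tau$ elsewhere.

Let $q_1,q_2\in\mathcal Q$ satisfy $|q_1-q_2|\le\varepsilon r$ on $J$, and put
$\varphi=\ln(\bar q_1/\bar q_2)$. Then $|\varphi|\le\varepsilon\ell^c/(nr)$. By the mean
value theorem, $\bar q_1-\bar q_2$ is $\varphi$ times a number between $\bar q_1$ and
$\bar q_2$, so
$$n|f\varphi-(\bar q_1-\bar q_2)|\le n|\varphi|\ell^cr\le\varepsilon\ell^c.$$
With \eqref{bern}, this gives whp, for all such pairs,
\begin{equation}\label{lip}
|\Lambda(\bar q_1)-\Lambda(\bar q_2)|\le\varepsilon\ell^c+1.
\end{equation}

The subgraphs of sums of $k+1$ Gaussian terms form a definable family in the
real exponential field. This structure is o-minimal \cite{Wil}, so the family
has finite VC dimension \cite{Las}. The functions $(q-f)/r$, $q\in\mathcal Q$,
thus form a VC-subgraph class of bounded index, and they are bounded by
$\ell^c$. A VC-subgraph class bounded by $M$ has $\varepsilon$-nets of size
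$(CM/\varepsilon)^C$ in $L_1$ of any probability measure, with $C$ depending only
on the index \cite[Theorem 2.6.7]{VW}. We use the uniform measure on $J$. By
\eqref{markov},
$$\sup_J\frac{|q_1-q_2|}r\le\ell^c\int_J\frac{|q_1-q_2|}r+\frac Cn.$$
So $\mathcal Q$ has a nonrandom net of size $\ell^c$ for which the right side of
\eqref{lip} is at most $2$. By \eqref{basic} and a union bound over the net, whp
\begin{equation}\label{broad}
\sup_{q\in\mathcal Q}\Lambda(\bar q)\le c\ln\ell.
\end{equation}

{\bf Decoupling.} We have
$$\Lambda(p)\le\Lambda(\bar q)+1+G(s)+\sum_td(Y_t),\qquad
d:=\ln(1+s/\bar q)-\ln(1+s/f).$$
Observations off $S$ contribute a negligible amount to the last sum. Fix a
large constant $b$. The expected number of pairs of observations in
$J\cap\{nf\le\ell^b\}$ within distance $2\ell^{1-\beta'}$ is at most
$CT\ell^{2b+1-\beta'}$, which tends to zero if $\beta'$ is large. Then whp $S$
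contains at most $k+1$ observations with $nf\le\ell^b$. Each of them has
$d\le\max(0,\ln(f/\bar q))\le c\ln\ell$.

Where $nf>\ell^b$, \eqref{env} gives $|\ln(\bar q/f)|\le\ell^c(nf)^{-1/2}\le1$, and
hence $d\le\ell^c(nf)^{-1/2}\min(1,s/f)$. The inequality
$\sqrt{f+s}-\sqrt f\le|\sqrt p-\sqrt f|+|\sqrt q-\sqrt f|$ shows that
$n\int_J\min(1,s/f)^2f\le\ell^c$. By \eqref{bern}, whp
$$\sum_t\min(1,s/f)^2(Y_t)\le\ell^c,\qquad
\sum_{t:\,Y_t\in S,\ nf(Y_t)>\ell^b}\frac1{nf(Y_t)}\le C(\ell^{1-\beta'}+\ell^{1-b}).$$
For the second bound, cover $S$ by a bounded number of cells of a fixed grid of
mesh $\ell^{1-\beta'}$. By the Cauchy--Schwarz inequality, these observations
contribute at most $1$ once $b$ and then $\beta'$ are large enough. Together with
\eqref{broad}, this proves the claim.
\end{proof}

\section{Gain of a single narrow component}\label{sec:spike}
A {\it spike} is a function $s(y)=a\exp(-(y-\mu)^2/(2\sigma^2))$ with
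$n^{-2}\le\sigma\le\ell^{-2}$ and $0<a\le C_1$, where $C_1$ is a large constant. Its
scaled height and scaled mass are
$$\lambda:=\sqrt n\,a,\qquad V:=n\int s=\sqrt{2\pi n}\,\lambda\sigma.$$
If $|\mu|>T+1$ or $a<n^{-C_1}$, then $G(s)\le1$ whp, by \eqref{tails}. We exclude
such spikes in this section. Since $G(s)\le\sum_t(s/f)(Y_t)-n\int_Js$, inequality
\eqref{bern} gives whp, for all spikes,
\begin{equation}\label{linear}
G(s)\le C\lambda\big(\ell\sqrt n\,\sigma/F\big)^{1/2}+C\ell\lambda/F+1,\qquad
F:=\sqrt n\,f(\mu).
\end{equation}

\subsection{A bound in terms of the width}
We compare the largest gain with an integral over spikes, and later combine
this with a change of measure. Both devices come from the theory of scan
statistics \cite{SY}. Sets of triples $(a,\mu,\sigma)$ are measured with
$ds:=da\,d\mu\,d\sigma/(a\sigma^2)$. We say that $s'$ is {\it near} $s$ if
$\eta:=(\ln(a'/a),(\mu'-\mu)/\sigma,\ln(\sigma'/\sigma))$ has norm at most $1/2$.

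\begin{lemma}\label{lem:ball}
Whp the following holds for every spike $s$ with $G(s)\ge0$ and every $z\ge1$
with $\max(V,a/f(\mu))\le e^{z^2/8}$. The set of $s'$ near $s$ with
$G(s')\ge G(s)-1$ has measure at least $c(\ell z^4)^{-3/2}$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:net}(b), $n\int s^2/(f+s)\le4nH^2(f+s,f)\le C\ell$. Let
$|\eta|\le(\ell z^4)^{-1/2}$ and put $\zeta=(y-\mu')/\sigma'$. Let $\partial^2$ be a
second partial derivative in $\eta$, and let $\varphi=\partial^2\ln(1+s'/f)$.
Differentiation gives
$$|\varphi|\le C(1+\zeta^4)\frac{s'}{f+s'},\qquad
|f\varphi-\partial^2s'|+f\varphi^2\le C(1+\zeta^8)\frac{s'^2}{f+s'}.$$
Where $|\zeta|\le z$ we have $s'\le2s$. On $J$ we have
$f(y)\ge cf(\mu)e^{-|\zeta|}$. So the assumption on $z$ gives
$(1+\zeta^4)s'/f\le C$ on $J\cap\{|\zeta|>z\}$, and
$n\int_{|\zeta|>z}(1+\zeta^8)s'\le C$. Consequently
$$\sup_J|\varphi|\le Cz^4,\qquad n\int_Jf\varphi^2\le C\ell z^8,\qquad
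n\int_J|f\varphi-\partial^2s'|\le C\ell z^4,$$
where the last bound uses that the factor $1+\zeta^4$ suffices for
$|f\varphi-\partial^2s'|$. The integral of $\partial^2s'$ off $J$ is negligible. By
\eqref{bern}, the Hessian of $G$ in $\eta$ is therefore bounded by $C\ell z^4$.

Writing $G$ as a function of $\eta$, we get $G(\eta)+G(-\eta)\ge2G(0)-2$ on a ball
of radius $c(\ell z^4)^{-1/2}$. At least half of that ball satisfies
$G(\eta)\ge G(0)-1$.
\end{proof}

By \eqref{basic}, the integral of $e^{G(s')}\sigma'\,ds'$ over all $s'$ near some
spike has expectation at most $\ell^3$. Markov's inequality and Lemma
\ref{lem:ball} with $z=\ell$ then give whp, for all spikes,
\begin{equation}\label{width}
G(s)\le\ln(1/\sigma)+C\ln\ell.
\end{equation}

\subsection{Clusters in the tails}
Fix a constant $K\ge1$ and put $\omega:=\ell^{K+1}/\sqrt n$. A {\it cluster} is a set
$A$ of $j$ observations, $1\le j\le\ell$, of diameter at most $2\omega$, whose mean
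$\bar y$ satisfies $|\bar y|\le T$ and $\sqrt nf(\bar y)\le2\ell^{-K-8}$. Its
{\it mark} is $\xi=(j,x,\rho)$, where
$$x:=-j\ln\big(\sqrt nf(\bar y)\big)-b_n,\qquad
\rho^3:=2\pi n\sum_{y\in A}(y-\bar y)^2.$$
By \eqref{tails}, $\prod_{y\in A}f(y)=f(\bar y)^j(1+o(1))$. Hence, uniformly over
spikes and clusters,
\begin{equation}\label{ident}
\sum_{y\in A}\ln\frac sf(y)-V=b_n+x+j\ln\lambda-V-\frac{\rho^3\lambda^2}{2V^2}
-\frac{j(\bar y-\mu)^2}{2\sigma^2}+o(1).
\end{equation}
The minimum of $V+\rho^3\lambda^2/(2V^2)$ is $\frac32\rho\lambda^{2/3}$, attained only at
$V=\rho\lambda^{2/3}$. This explains the definition of $\gamma_\xi$. At $V=0$ we use
the lower semicontinuous extension, which is $0$ if $\rho=0$ and $\infty$
otherwise.

A {\it neighbour} of $A$ is an observation outside $A$ within $10\omega$ of
$\bar y$. The expected number of observations in that range is at most
$\ell^{-6}$. So, given the observations forming $A$,
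\begin{equation}\label{neigh}
P(A\text{ has at least $i$ neighbours})\le\ell^{-6i}.
\end{equation}
A cluster without neighbours is {\it isolated}. Distinct isolated clusters are
disjoint, and their means are more than $8\omega$ apart. Let $\Pi_n$ be the point
process of the marks of all clusters. A {\it box} is a set
$\{j\le M,\ x\ge-M,\ \rho\le M\}$ with $M$ fixed.

\begin{lemma}\label{lem:poisson}
The mean measure of $\Pi_n$ is at most $C\nu$. Whp all clusters with marks in a
given box are isolated. Moreover, $(Z_n,W_n,\Pi_n)\Rightarrow(Z,W,\Pi)$, with the
point processes restricted to any box.
\end{lemma}
\begin{proof}
The mean measure for size $j$ is the image of $\binom nj\prod_tf(y_t)\,dy$,
restricted to configurations that form a cluster. Write
$y=\bar y\one+y_\perp$, so that $dy=\sqrt j\,d\bar y\,dy_\perp$. The set of $y_\perp$
with third mark at most $\rho$ is a ball of volume
$(\rho^3/(2n))^{(j-1)/2}/\Gamma(\frac{j+1}2)$. Furthermore,
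$$f(\bar y)^j=n^{-(j+1)/2}\sqrt\ell\,e^{-x},\qquad
|d\bar y|=\frac{dx}{j\,|(\ln f)'(\bar y)|}\quad\text{in each of the two tails}.$$
By \eqref{tails}, $|(\ln f)'(\bar y)|\ge c\sqrt\ell$ for all clusters, and
$|(\ln f)'(\bar y)|\sim\sqrt{(1+1/j)\ell}/\sigma_*$ for fixed $j$ and $x$. Multiplying
these factors, we find that the mean measure has a density with respect to
$\nu$ that is bounded and tends pointwise to one. Boxes have finite
$\nu$-measure, so \eqref{neigh} gives the claim about isolation.

All clusters lie in $\mathcal E=\{\sqrt nf\le\ell^{-7}\}$, a set of probability
$O(\ell^{-7}/\sqrt n)$. Replace the observations in $\mathcal E$ by independent draws
from $f$ conditioned on $\mathcal E^c$. The new sample is independent of the
original observations in $\mathcal E$. Since $|\dot q/f|\le C\ell$ on $J$, the
replacement changes $(Z_n,W_n)$ by $o_P(1)$. This proves asymptotic
independence.

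The observations in $\mathcal E$ are within total variation distance
$P(Y_1\in\mathcal E)$ of a Poisson process of intensity $nf$ on $\mathcal E$. The
computation above and \eqref{neigh} apply to this process too. Cut $\mathcal E$
into cells of length $\omega$. Clusters with marks in a box have diameter
$O(n^{-1/2})=o(\omega)$. So the expected number of them that meet two cells, or
share a cell with another point, tends to zero. We may therefore count only
those cells whose whole content is a cluster with mark in the box. The cells are
independent, each contributes at most one mark with uniformly small
probability, and the total mean measure converges to $\nu$. The Poisson limit
theorem for null arrays \cite[Chapter 16]{Kal} completes the proof.
\end{proof}

\begin{proposition}\label{prop:cluster}
Whp the following holds for every spike with
\begin{equation}\label{tailspike}
\sqrt n\,\sigma\le\ell^K,\qquad\sqrt nf(\mu)\le\ell^K,\qquad\lambda\le\ln\ell
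\end{equation}
and $G(s)\ge b_n-\frac15\ln\ell$. The observations within $\omega$ of $\mu$ form an
isolated cluster, and its mark $\xi=(j,x,\rho)$ satisfies
\begin{equation}\label{reduce}
G(s)-b_n\le x+j\ln\lambda-V-\frac{\rho^3\lambda^2}{2V^2}+o(1)
\le\gamma_\xi(\lambda)+o(1).
\end{equation}
\end{proposition}
\begin{proof}
{\bf The case $\sqrt nf(\mu)\ge\ell^{-K-8}$.} We show that whp this case does not
occur. Write $\lesssim$ for inequality up to a factor $(\ln\ell)^C$, and put
$X=b_n-\frac14\ln\ell$. Widening $s$ until $\sqrt n\sigma\ge1/\ell$ costs $o(1)$, and
then \eqref{linear} forces $\lambda\ge\ell^{-C}$. Apply Lemma \ref{lem:ball} with
$z=\ln\ell$. The existence of $s$ implies that $\{G\ge X\}$ has measure
$\gtrsim\ell^{-3/2}$ inside the nonrandom set
$$\Xi:=\big\{\ell^{-C}\le\lambda\le2\ln\ell,\quad
\sqrt n\,\sigma,\ \sqrt nf(\mu)\in[\ell^{-C},\ell^C]\big\}.$$
By Markov's inequality it suffices to prove that
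\begin{equation}\label{goal}
\int_\Xi P(G(s)\ge X)\,ds\lesssim\ell^{-19/12}.
\end{equation}
By \eqref{tails}, the values of $\mu$ allowed in $\Xi$ have Lebesgue measure
$\lesssim\ell^{-1/2}$. The measure of $\Xi$ is at most $\ell^C\sqrt n$.

Fix $s\in\Xi$ and put $\varphi=\ln(1+s/f)$, so that $0\le\varphi\lesssim1$ on $\R$. Let
$P_s$ be the law of an i.i.d.\ sample from $(f+s)/(1+\int s)$. Then
$dP/dP_s\le e^{-G(s)}$, and therefore
\begin{equation}\label{tilt}
P(G\ge X)\le E_s\big[e^{-G};\,G\ge X\big].
\end{equation}
Under $P_s$, the gain has variance $n\int(f+s)\varphi^2+o(1)$ and mean $D+o(1)$,
where
$$D:=n\int\big((f+s)\varphi-s\big)=n\int f\int_0^\varphi te^t\,dt.$$
The first expression gives $D\le V\sup\varphi\lesssim V$. The second gives
$2D\le n\int(f+s)\varphi^2\lesssim D$.

Suppose $|D-X|>\ell^{2/3}$. Split \eqref{tilt} according to whether $G$ exceeds
$X+|D-X|/2$. If it does not, then $|G-D|\ge|D-X|/2$, and Bernstein's inequality
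applies. We get $P(G\ge X)\le e^{-X}\exp(-\ell^{1/4})$. Since
$e^{-X}=\ell^{3/4}/\sqrt n$, these $s$ contribute less than any power of $1/\ell$ to
\eqref{goal}.

Suppose $|D-X|\le\ell^{2/3}$. The variance is at least $c\ell$ and the summands are
$\lesssim1$. By the Berry--Esseen theorem, $G$ falls in any given unit interval with
$P_s$-probability $\lesssim\ell^{-1/2}$. So \eqref{tilt} gives
$P(G\ge X)\lesssim e^{-X}\ell^{-1/2}$. We now bound the measure of these $s$. From
$V\gtrsim\ell$ and $\lambda\lesssim1$ we get $\sigma\gtrsim\ell/\sqrt n$, so that
$\int d\sigma/\sigma^2\lesssim\sqrt n/\ell$. For fixed $(\mu,\sigma)$, the function $D$ is
convex in $a$ and vanishes at $a=0$. Hence $D/a$ is nondecreasing, and $\ln a$ is
confined to an interval of length $O(\ell^{-1/3})$. The contribution to
\eqref{goal} is thus
$$\lesssim\frac{\ell^{3/4}}{\sqrt n}\,\ell^{-1/2}\cdot\ell^{-1/2}\cdot
\frac{\sqrt n}\ell\cdot\ell^{-1/3}=\ell^{-19/12}.$$

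{\bf The case $\sqrt nf(\mu)<\ell^{-K-8}$.} Observations farther than $\omega$ from
$\mu$ contribute a negligible amount to $G(s)$. Each window
$[\mu-\omega,\mu+\omega]$ of the present kind lies in one of at most $n$ fixed
intervals with expected count at most $\ell^{-6}$. So whp every such window
contains at most $\ell/(4\ln\ell)$ observations.

Let $A$ be the set of observations in the window at which $s/f\ge\ell$. It is
nonempty, since otherwise $G(s)<\ell/3$. Thus $A$ is a cluster, and
$\sum_{y\in A}\ln(1+f/s)(y)=o(1)$. If $A$ has $i$ neighbours, then \eqref{ident}
gives \eqref{reduce} with $i\ln(1+\ell)$ added to the bounds. In particular,
$$\sup_{\lambda\le\ln\ell}\gamma_\xi(\lambda)\ge-\ln\ell-i\ln(1+\ell).$$
By Lemma \ref{lem:poisson}, \eqref{first} and \eqref{neigh}, the expected number of
clusters with this property and $i\ge1$ is at most
$C\ell\ln\ell\sum_{i\ge1}((1+\ell)\ell^{-6})^i\to0$. So whp $i=0$.
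\end{proof}

\section{Convergence of the criterion function}\label{sec:final}
Let $\Lambda_n^*:=\sup_\theta\Lambda(p_\theta)$. Define $Q_n$ and $u_n(\lambda)$ as in
\eqref{Q}, with $(Z_n,W_n)$ in place of $(Z,W)$.

\begin{proposition}\label{prop:lower}
Fix a box and a compact set of values $\lambda>0$ (of values $\lambda\in\R$ if
$m=0$). Uniformly over these $\lambda$ and over $m$ distinct clusters with marks
$\xi_i$ in the box,
$$\Lambda_n^*-mb_n\ge Q_n(\lambda)+\sum_i\gamma_{\xi_i}(\lambda)-o_P(1).$$
In particular, $\Lambda_n^*\ge mb_n-O_P(1)$.
\end{proposition}
\begin{proof}
Whp the clusters are isolated. Index them by $i=k_0+1,\ldots,k$. Take the first
$k_0$ components of $\theta$ from $\psi=\psi^*+u_n(\lambda)/\sqrt n$, and let $w_i$
denote the weights in $\psi$. For $i>k_0$, let $\mu_i$ be the mean of the $i$-th
cluster $A_i$, and let
$$\sigma_i=\frac{\rho_i\lambda^{2/3}+1/\ell}{\sqrt{2\pi n}\,\lambda}.$$

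To find $v^n(\theta)$, we solve the linear system formed by $\sum v_i=1$ and by
equality in \eqref{kkt} for all $i$. The unknowns are $d_i=\sqrt n(v_i-w_i)$ for
$i\le k_0$, the scaled heights $\lambda_i$ for $i>k_0$, and the multiplier
$\lambda'$. For $i\le k_0$, \eqref{lin} gives
$\sqrt n\ip{q_\psi-\f}{g_i}=\lambda/\sqrt2+o_P(1)$. For $i>k_0$, (A1) and
$f(\mu_i)\le n^{-1/2}$ give $\sqrt n\ip{q_\psi-\f}{g_i}=o_P(1)$. For $i>k_0$ we also
have $\sigma_i\to0$, and $\ip{g_i}{g_{i'}}\to0$ for every $i'\ne i$. So the
coefficients and right sides converge uniformly, in probability, to those of the
system
$$\sum_{i\le k_0}d_i=0,\qquad
\sum_{i'\le k_0}\ip{g_i^*}{g_{i'}^*}d_{i'}=\frac{\lambda'-\lambda}{\sqrt2}\quad(i\le k_0),
\qquad\lambda_i=\lambda'\quad(i>k_0).$$
The Gram matrix is positive definite, so this system is nonsingular, with
solution $d=0$ and $\lambda_i=\lambda'=\lambda$. The solution of the exact system
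differs from it by $o_P(1)$. Its weights are then whp positive, so they equal
$v^n(\theta)$.

Write $p_\theta=q+\sum_{i>k_0}s_i$. Since the clusters are disjoint,
$$\Lambda(p_\theta)\ge\Lambda(q)+\sum_{i>k_0}
\Big(\sum_{y\in A_i}\ln\frac{s_i}q(y)-n\int s_i\Big).$$
Here $\Lambda(q)=Q_n(\lambda)+o_P(1)$ by \eqref{lan}, and $q/f=1+o_P(1)$ uniformly on
$J$. Now \eqref{ident} gives the first claim. The second follows from Lemma
\ref{lem:poisson}, because a large box contains $m$ points of $\Pi$ with
probability close to one.
\end{proof}

\paragraph{The proof of Theorem \ref{thm}.}
Let $\hat p$ be the fitted density and $\hat\lambda$ its multiplier. By Proposition
\ref{prop:lower},
\begin{equation}\label{low}
\Lambda(\hat p)\ge mb_n-O_P(1).
\end{equation}

a) {\it There are exactly $m$ spikes.} By Lemma \ref{lem:close}, whp the heights
are bounded and $nH^2(\hat p,f)\le C\ell$. Thus
$\|\hat p-f\|_1\le C\sqrt{\ell/n}$, and some fitted component is close to
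$\theta_1^*$. Applying \eqref{kkt} and (A2) to that component gives
$\hat\lambda\le\ell$ whp.

Drop the terms of zero weight, and widen those with $\sigma_i<n^{-2}$ to $n^{-2}$.
This lowers $\Lambda$ by at most $C/n$ and changes $nv_i$ and $\sqrt n\sigma_i$ by
$o(1)$. Split the result as $q+s$ by Proposition \ref{prop:split}. No term of $q$
was widened, so $\int q\le1$ and $\|q-f\|_1\le\ell^C/\sqrt n$. Hence $q$ has at least
$k_0$ terms, and $s$ is a sum of at most $m$ spikes $s_i$. By \eqref{basic},
\eqref{low} and Proposition \ref{prop:split}, whp
\begin{equation}\label{sum}
\sum_iG(s_i)\ge m\ell/2-C\ln\ell.
\end{equation}

Suppose that $G(s_i)\ge\ell/2-C'\ln\ell$ for some constant $C'$. Then
$|\mu_i|\le T+1$, and \eqref{width} gives $\sqrt n\sigma_i\le\ell^K$ with $K$ depending
on $C'$. Let $g_i$ be the corresponding component before widening, let
$\lambda_i$ be its scaled height, and put $F_i=\sqrt nf(\mu_i)$. Equality in
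\eqref{kkt}, (A1) and the pointwise bound on $q$ give
\begin{equation}\label{height}
\lambda_i+\sqrt{2n}\,\ip{\hat p-q-\hat v_ig_i}{g_i}
=\hat\lambda+\sqrt{2n}\,\ip{\f-q}{g_i}
=\hat\lambda+O\big(n^{-\delta}(1+\sqrt{F_i})\big).
\end{equation}
The inner product on the left is nonnegative, so
$\lambda_i\le2\ell+Cn^{-\delta}\sqrt{F_i}$. If $F_i\ge\ell^{K+3}$, then \eqref{linear} would
give $G(s_i)=O(1)$. After increasing $K$ we therefore have
\begin{equation}\label{props}
\sqrt n\,\sigma_i\le\ell^K,\qquad F_i\le\ell^K,\qquad
\lambda_i\le\hat\lambda+o(1)\le2\ell.
\end{equation}
Widening $s_i$ until $\sqrt n\sigma_i\ge1/\ell$ now costs $O(1)$, so \eqref{width} gives
$G(s_i)\le\ell/2+C\ln\ell$. Taking $C'=0$ shows that this upper bound holds for
every term of $s$. By \eqref{sum}, there are then exactly $m$ terms, and each has
gain at least $\ell/2-C'\ln\ell$ for a suitable $C'$. This fixes $K$. All terms of
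$s$ satisfy \eqref{props}, and $q$ has exactly $k_0$ terms.

b) {\it The rate.} By \eqref{props}, $\int s\le\ell^C/n$. We may therefore take
$\hat\psi$ to be the parameter of $q/\int q$. Put
$\hat u=\sqrt n(\hat\psi-\psi^*)$, so that $|\hat u|\le\ell^C$. By \eqref{bern} on a grid,
whp the windows $[\mu_i-\omega,\mu_i+\omega]$ contain at most $\ell^C$ observations. Off
the windows $s$ is negligible, and $|\ln(q/f)|\le\ell^C/\sqrt n$ on $J$. Hence
$\Lambda(q+s)=\Lambda(q)+G(s)+o(1)$. Using \eqref{lan}, and then \eqref{lin} with
equality in \eqref{kkt} for the terms of $q$, we obtain
\begin{align}
\Lambda(\hat p)&\le\hat u^\top Z_n-\tfrac12\hat u^\top I\hat u+G(s)+o_P(1),\label{up}\\
B\hat u&=W_n+\hat\lambda\one/\sqrt2+o_P(1).\label{con}
\end{align}
Since $G(s)\le m\ell/2+C\ln\ell$, \eqref{low} and \eqref{up} give
$|\hat u|^2\le C\ln\ell$ whp. By \eqref{con}, $|\hat\lambda|\le C|\hat u|+O_P(1)$. So whp all
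$s_i$ satisfy \eqref{tailspike}.

Sum \eqref{first} over $j$ and over $\bar\lambda=1,2,4,\ldots$, with $z+2\ln\bar\lambda$ in
place of $z$. By Lemma \ref{lem:poisson}, this shows that
$\gamma_\xi(\lambda)\le2\ln(1+\lambda)+O_P(1)$, uniformly in $\xi\in\Pi_n$ and $\lambda>0$.
Proposition \ref{prop:cluster} then gives
$G(s_i)\le b_n+2\ln(1+|\hat u|)+O_P(1)$. With \eqref{basic}, \eqref{low} and
\eqref{up}, we get
$$c|\hat u|^2\le2m\ln(1+|\hat u|)+O_P(1).$$
Therefore $\hat u$ and $\hat\lambda$ are $O_P(1)$. The same inequalities now give
$G(s)=mb_n+O_P(1)$ and $G(s_i)=b_n+O_P(1)$ for every $i$.

c) {\it The clusters under the spikes.} By Proposition \ref{prop:cluster}, whp
each $s_i$ sits on an isolated cluster, whose mark $\xi_i=(j_i,x_i,\rho_i)$ satisfies
$\gamma_{\xi_i}(\lambda_i)\ge-O_P(1)$. By \eqref{first}, the set
$\{\sup_{\lambda\le\bar\lambda}\gamma_\xi\ge z\}$ has finite $\nu$-measure, which tends to
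zero with $\bar\lambda$. The mean measure of $\Pi_n$ is at most $C\nu$. It follows that
the marks $\xi_i$ are tight and that $1/\lambda_i=O_P(1)$. By \eqref{reduce}, the
scaled masses $V_i$ are tight too.

If two spikes $s_i$ and $s_{i'}$ sat on the same cluster $A$, we would have
$$G(s_i+s_{i'})\le\sum_{y\in A}\ln\Big(1+\frac{\lambda_i+\lambda_{i'}}{\sqrt nf(y)}\Big)+o(1)
=b_n+O_P(1).$$
Then $G(s)\le(m-1)b_n+O_P(1)$ by \eqref{basic}, contradicting b). So whp the
clusters are distinct, and the $\mu_i$ are at least $6\omega$ apart. The inner product
on the left of \eqref{height} is then negligible, and $\lambda_i=\hat\lambda+o(1)$ for
every $i$. From \eqref{up}, \eqref{basic} and \eqref{reduce},
\begin{equation}\label{final}
\Lambda_n^*-mb_n\le\hat u^\top Z_n-\tfrac12\hat u^\top I\hat u
+\sum_i\Big(x_i+j_i\ln\lambda_i-V_i-\frac{\rho_i^3\lambda_i^2}{2V_i^2}\Big)+o_P(1).
\end{equation}

d) {\it Passage to the limit.} By b), c) and Lemma \ref{lem:poisson}, every
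subsequence has a further subsequence along which
$$\big(Z_n,W_n,\Pi_n,\hat u,\hat\lambda,(\xi_i,V_i)_i,\Lambda_n^*-mb_n\big)
\Rightarrow\big(Z,W,\Pi,u,\lambda,(\xi_i',V_i')_i,\Psi\big).$$
Here the $\xi_i'=(j_i',x_i',\rho_i')$ are distinct points of $\Pi$, and $\lambda>0$ if
$m\ge1$. By \eqref{con}, $Bu=W+\lambda\one/\sqrt2$. Proposition \ref{prop:lower},
applied to an increasing sequence of boxes and compact sets, gives
$\Psi\ge\Psi_m$ almost surely. By \eqref{final} and upper semicontinuity,
\begin{align*}
\Psi&\le u^\top Z-\tfrac12u^\top Iu
+\sum_i\Big(x_i'+j_i'\ln\lambda-V_i'-\frac{\rho_i'^3\lambda^2}{2V_i'^2}\Big)\\
&\le Q(\lambda)+\sum_i\gamma_{\xi_i'}(\lambda)\le\Psi_m.
\end{align*}
So equality holds throughout. By Lemma \ref{lem:limit}(c), $\lambda=\lambda_m^*$ and the
$\xi_i'$ are the maximizing points. Equality also forces $u=u(\lambda_m^*)$ and
$V_i'=\rho_i'\lambda^{2/3}$.

The limit is thus the same function of $(Z,W,\Pi)$ along every subsequence. This
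proves convergence, also jointly in $m$. The remaining assertions in part (b)
follow from $\sqrt n\sigma_i=V_i/(\sqrt{2\pi}\lambda_i)$, from
$-\ln f(\mu_i)=\ell/2+(b_n+x_i)/j_i+o(1)$, and from \eqref{tails}. \qed

\paragraph{The proof of Corollary \ref{cor}.}
By Theorem \ref{thm}(b), moving the surplus components to a true parameter costs
$O_P(\sqrt\ell/n)$. Part (a) now follows from Theorem \ref{thm}(a).

For $k<k_0$, Lemma \ref{lem:close} gives $\Lambda_n^*\le-cn$ whp, so these orders are
not selected. The penalized criterion at $k_0+m$ minus that at $k_0$ equals
$m(b_n-c_n)$ plus a term converging in distribution to $\Psi_m-\Psi_0$. This settles
the cases $c_n-b_n\to\pm\infty$. Finally, suppose that $c_n-b_n\le C$ along a
subsequence. We have $P(\Psi_1-\Psi_0>C)>0$, because $\Pi$ is independent of $Q$ and
contains a point with $j=1$ and arbitrarily large $x$ with positive probability.
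So $P(\hat k=k_0)$ does not tend to one. \qed

\end{document}
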